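# Efficient learning of quantum states prepared with extensively many weak fermionic non-Gaussian gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** States of $n$ fermionic modes prepared with $O(\log n)$ non-Gaussian gates can be learned efficiently, and slightly more gates make the task cryptographically hard. This leaves out systems that interact throughout their bulk, such as the Fermi–Hubbard model. We prove that the number of gates is no obstacle when the interaction per mode is weak. Consider arbitrary Gaussian unitaries alternating with full layers of non-Gaussian gates, where the angles of the layers sum to at most a small universal constant. For any fixed number of layers, we learn a preparation circuit for the output state, in trace distance, in polynomial time. For an unlimited number of layers, or in continuous time, we do so in quasi-polynomial time. The latter covers Hubbard dynamics with arbitrary time-dependent hopping whenever interaction strength times duration is below a constant. Both algorithms use single-copy measurements, work in the worst case, and assume no geometric locality. Under a cryptographic assumption, the constant cannot be raised to $\omega(\log\log n)$.

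## Introduction

Tomography of a many-body state is feasible only when the state has structure. For fermions, the basic examples are Gaussian states, which are determined by their correlation matrices [2, 3]. Mele and Herasymenko [1] went beyond this class. They showed that the effect of $t$ non-Gaussian gates can be compressed onto $O(t)$ modes, which gives a learner running in time $\mathrm{poly}(n,2^t)$. They also proved conditional hardness for $t$ slightly above $\log n$.

Their result suits an impurity, where few modes interact. In a typical fermionic simulator every site interacts, and one Trotter step already contains $\Theta(n)$ non-Gaussian gates. Mele and Herasymenko observe that gate counting ignores how close such gates are to the identity. For bulk interactions, compression itself fails. The state $(\cos\theta|0000\rangle+i\sin\theta|1111\rangle)^{\otimes n/4}$ comes from one layer of small gates, yet by the testing bound of [1] its distance from every state compressible to fewer than $n$ modes is at least $\sin^2\theta$. We therefore ask:

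> *Can a fermionic state be learned when every mode interacts weakly and the Gaussian operations are arbitrary?*

We show that it can. The relevant parameter is the sum $\tau$, over all layers, of the largest gate angle in each layer. For $\tau$ below a universal constant, the state is learnable in polynomial time at any fixed number of layers, and in time $n^{O(\log^2 n)}$ at any number of layers. The polynomial-time case already allows $\Theta(n)$ gates of constant angle. The quasi-polynomial case places no limit on the number of gates.

The closest results with extensive non-Gaussianity are those of Heo, Shin and Oh [4] and of Amidi, Asadian and Moosavian [5]. They learn products of structured magic blocks followed by one Gaussian unitary. Their blocks can be strongly non-Gaussian, but no interaction takes place after the modes have been mixed. The learners for shallow-circuit states in [6–8] need a lattice and small light cones, and one Gaussian unitary destroys both. Polynomially many copies suffice for any polynomial-size circuit [9], but with exponential processing time. Refs. [10, 11] study classical simulation of weakly interacting dynamics with a known sparse or local Hamiltonian.

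Our main structural result replaces compression. On the states we consider, any operator that removes quasiparticles acts in the same way as a small, essentially low-degree operator that does not remove any. From this we obtain a canonical path to the vacuum, computable from low-order moments. For polynomial time we use a different argument, in which a semidefinite program selects annihilators of the state that provably cool any input to it.

Several ingredients come from earlier work. Commutator bounds linear in the degree are due to Kuwahara [12] for spins, and appear for fermions in Frobenius norm in [10]. Fitting unitary steps to imaginary-time evolution is the method of Motta et al. [13], and our Taylor extrapolation follows Barvinok [14]. We also draw on the recovery of parent Hamiltonians from correlations [15], noncommutative sums of squares [16], and dissipative state preparation [17].

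The main text states the results and outlines the arguments. Complete proofs are in the Supplementary Material (SM).

### Preliminaries

Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators, with $n\ge2$. Put $a_j=(\gamma_{2j-1}+i\gamma_{2j})/2$ and $N=\sum_j a_j^\dagger a_j$. The *degree* of an operator is the largest $|S|$ in its expansion in ordered monomials $\gamma_S$. Gaussian unitaries rotate the $\gamma_\mu$ orthogonally, so conjugation by them preserves degree. We write $\|\cdot\|$ for the operator norm.

Every operator has a unique expansion $X=\sum_{p,q}X_{p,q}$, where $X_{p,q}$ collects the normal-ordered monomials with $p$ creation and $q$ annihilation operators. For $r\ge1$, define
$$\|X\|_{(r)}=\sum_{p,q}r^{p+q}\|X_{p,q}\|.$$
Let $\mathcal A_-$ be the span of the nonconstant components with $q\ge p$. Let $\mathcal A_+$ be the span of the identity and the components with $p>q$.

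### Structure of layered states

**Definition 1 (Layered state).** A *layer of angle $\theta$* is a unitary $W=e^{-iV}$ with
$$V=G\Big(\sum_x\theta_xP_x\Big)G^\dagger,\qquad|\theta_x|\le\theta.$$
Here $G$ is Gaussian, and the $P_x$ are Hermitian Majorana monomials of degree 2 or 4 on disjoint index sets, called blocks. A state is *$(\tau,D)$-layered* if
$$|\psi\rangle=G_DW_D\cdots G_1W_1G_0|0^n\rangle,$$
where the $G_i$ are arbitrary Gaussian unitaries and the angles of the layers $W_i$ sum to at most $\tau$. It is *aligned* if all $G_i$ can be taken to be the identity.

A rough estimate of the correlation matrix gives a Gaussian unitary that aligns the state (Lemma S4). We may therefore concentrate on aligned states. Put $c_0=(160\cdot576^{10})^{-1}$.

**Theorem 2 (Reflection).** Let $|\psi\rangle$ be an aligned $(\tau,D)$-layered state, and let $\rho\ge3$ satisfy $\tau\rho^{20}\le c_0$. There is a linear map $\mathcal R:\mathcal A_-\to\mathcal A_+$ such that
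$$X|\psi\rangle=\mathcal R(X)|\psi\rangle,\qquad\|\mathcal R(X)\|_{(\rho^2)}\le\tfrac1{15}\|X\|_{(1)}.$$

*Proof sketch.* Pull $X$ back through the circuit, discard everything that annihilates the vacuum, and push the rest forward. If $X$ contains $q$ annihilators, only terms of order at least $q/4$ in $\tau$ survive. On $\mathcal A_-$ the degree is at most $2q$, so this gain outweighs all losses that are exponential in the degree. Iterating gives $\mathcal R$. ∎

**Theorem 3 (Path to the vacuum).** Under the same assumptions, let $|\phi_z\rangle\propto z^N|\psi\rangle$ be normalized for $0<z\le1$, and write $\langle X\rangle_z=\langle\phi_z|X|\phi_z\rangle$.

1. For every $X$, the function $\langle X\rangle_z$ extends holomorphically to $|z|\le\rho$, with modulus at most $2\|X\|_{(\rho)}$.
2. $\langle N\rangle_z\le2\rho nz$.
3. For every $z$ and $k$ there is an even Hermitian $K$ of degree at most $k$, with $\|K\|\le2\rho^2n$, such that
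$$\big\|(N-\langle N\rangle_z-iK)|\phi_z\rangle\big\|\le2n\rho^{1-k}.\tag{1}$$

*Proof sketch.* The identity in Theorem 2 can be moved through $z^N$ without producing negative powers of $z$. We apply it alternately to the ket and the bra. This splits any operator into a scalar, a part that annihilates the ket, and a part that annihilates the bra. The scalar gives item 1, and the splitting of $N$ gives item 3. ∎

### Learning algorithms

The first algorithm follows the path of Theorem 3 and then reverses it. The parameters of both algorithms are fixed in the SM.

> **Algorithm 1 (any number of layers).**
> 1. Estimate the correlation matrix and compute an aligning Gaussian unitary $\hat G$.
> 2. Estimate the low-degree Majorana moments of $\hat G^\dagger|\psi\rangle$.
> 3. Obtain the moments of $|\phi_z\rangle$, on a grid of values of $z$, by Taylor expansion at $z=1$.
> 4. At each grid point, minimize the left side of (1) by least squares.
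> 5. Concatenate the resulting small unitary steps. Output the inverse circuit, followed by $\hat G$.

The second algorithm looks for operators $J_1,\dots,J_n$ that annihilate the state and are close to $a_1,\dots,a_n$. We measure closeness by the *Jacobian*: for a column $F=(F_j)$ of odd operators, $\nabla F$ is the matrix with entries $\{\gamma_\mu,F_j\}$.

> **Algorithm 2 (fixed number of layers).**
> 1. Align the state and estimate its moments up to a constant degree.
> 2. Minimize $\sum_j\|J_j\hat G^\dagger|\psi\rangle\|^2$, subject to sum-of-squares certificates that $\nabla(J-a)$ is small.
> 3. Output a circuit that simulates the Lindbladian with jump operators $J_j$ for time $O(\log(n/\varepsilon))$, followed by $\hat G$.

**Theorem 4 (Learning guarantees).** There is a universal constant $\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$ and $\varepsilon,\delta\in(0,1/2)$. Given copies of a $(\tau,D)$-layered state, each algorithm outputs, with probability at least $1-\delta$, a circuit that prepares the state to trace distance $\varepsilon$. Both use only single-copy measurements and classical computation.

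**(a)** For every $D$, Algorithm 1 uses
$$n^{O(\Lambda^2)}\,\mathrm{poly}(1/\varepsilon)\log(1/\delta),\qquad\Lambda=1+\frac{\log(n/\varepsilon)}{\log(1/\tau)},$$
copies and time, with constants independent of $D$. Its output is a unitary circuit of size $n^{O(\Lambda)}\mathrm{poly}(1/\varepsilon)$ without ancillas.

**(b)** For every fixed $D$, Algorithm 2 uses $\mathrm{poly}(n,1/\varepsilon)\log(1/\delta)$ copies and time.

*Proof sketch.* For (a), Theorem 3 provides generators of degree $O(\Lambda)$ and shows that Taylor order $O(\Lambda^2)$ determines the required moments. Every step is fitted to the exact path, so the errors only add. For (b), the true annihilators of the state have constant degree and satisfy the constraints. Conversely, any feasible $J$ that nearly annihilates the state removes the true quasiparticles at a constant rate, even though the learner does not know what they are. ∎

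Part (a) is also polynomial, at any depth, when $\tau\le n^{-c}$ for a fixed $c>0$ and $\varepsilon\ge1/\mathrm{poly}(n)$.

### Time complexity lower bound

Some restriction on $\tau$ is necessary. The next statement adapts the pseudorandomness argument of [1, 9] to circuits of small depth.

**Theorem 5.** Assume that, for some $c>0$, there is a pseudorandom function on $k$-bit inputs that is computable in $\mathsf{NC}^1$ and secure against superposition queries by quantum algorithms running in time $2^{k^c}$. If $\tau(n)=\omega(\log\log n)$, then no quasi-polynomial-time algorithm learns preparation circuits for all layered states of angle $\tau(n)$ with error $1/8$ and success probability $2/3$.

### Layered states in many-body physics

Since Theorem 4(a) does not depend on $D$, it passes to continuous time.

**Corollary 6 (Interacting dynamics).** Let a pure Gaussian state evolve under a piecewise continuous Hamiltonian
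$$H(s)=H_{\rm free}(s)+\sum_{|S|=4}v_S(s)\gamma_S,\qquad 0\le s\le T,$$
where $H_{\rm free}(s)$ is any quadratic Hamiltonian. Theorem 4(a) applies to the final state whenever
$$4\int_0^T\max_\mu\sum_{S\ni\mu}|v_S(s)|\,ds<\tau\le\tau_0.$$
For the Hubbard interaction $\sum_xU_x(s)n_{x\uparrow}n_{x\downarrow}$, it suffices that $\frac14\int_0^T\max_x|U_x(s)|\,ds<\tau$.

The learner needs neither the Hamiltonian nor the initial state. The hopping may have any range and strength, so particles can cross the whole system many times.

### Conclusions

Weakly interacting fermionic states are learnable even when their non-Gaussianity is extensive and no light cone constrains them. Our bounds are asymptotic. The constant $\tau_0$ from the proof is very small, the polynomial in Theorem 4(b) has a degree that grows rapidly with $D$, and the learned circuit can be larger than the original. It remains open whether polynomial time is possible at unlimited depth and constant $\tau$, and whether every constant $\tau$ can be handled.

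---

# Supplementary Material

## I. Preliminaries

We also use matrices with operator entries. Commutators, conjugations and normal ordering act on them entrywise, and their degree is the largest degree of an entry.

We need the Riesz interpolation formula [18]. If $f$ is a finite sum of exponentials $e^{i\omega s}$ with vector coefficients and real frequencies $|\omega|\le B$, then
$$f'(s)=\sum_{j\in\mathbb Z}\frac{4B(-1)^j}{\pi^2(2j+1)^2}\,f\Big(s+\frac{(2j+1)\pi}{2B}\Big).\tag{S1}$$
The absolute values of the coefficients sum to $B$.

**Lemma S1 (One layer).** Let $V$ generate a layer of angle $\theta$, and let $X$ be a matrix of degree at most $k$. Then $e^{isV}Xe^{-isV}$ has degree at most $3k$ and frequencies in $[-2k\theta,2k\theta]$. Moreover, $[V,X]$ has degree at most $k+2$, and $\|[V,X]\|\le2k\theta\|X\|$.

*Proof.* After a Gaussian conjugation, $V=\sum_x\theta_xP_x$. A monomial $\gamma_S$ anticommutes with those $P_x$ whose blocks meet $S$ an odd number of times, and commutes with the rest. There are at most $|S|$ of the former. Summing only over them,
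$$e^{isV}\gamma_Se^{-isV}=e^{2is\sum\theta_xP_x}\gamma_S.$$
Each such $P_x$ raises the degree by at most 2. This gives the degrees and frequencies, and (S1) gives the norm bound. ∎

Let $U=W_D\cdots W_1$ have total angle at most $\tau$. Write $\alpha(X)=UXU^\dagger$ and $\beta(X)=U^\dagger XU$. Expanding each layer in nested commutators gives $\alpha=\sum_l\alpha_l$ and $\beta=\sum_l\beta_l$, where the $l$-th terms contain $l$ commutators.

**Lemma S2 (Many layers).** If $X$ has degree at most $k$, then $\alpha_l(X)$ and $\beta_l(X)$ have degree at most $k+2l$ and norm at most $2^k(8\tau)^l\|X\|$.

*Proof.* Lemma S1 and the multinomial theorem bound the ratio of norms by
$$\frac{\tau^l}{l!}\prod_{i=0}^{l-1}2(k+2i)=(4\tau)^l\binom{k/2+l-1}{l}.$$
The binomial is the coefficient of $x^l$ in $(1-x)^{-k/2}$. Evaluating at $x=1/2$ bounds it by $2^{k/2+l}$. ∎

**Lemma S3 (Normal ordering).** If a matrix $X$ has degree at most $k$, then $\|X_{p,q}\|\le3^k\|X\|$ and $\|X\|_{(r)}\le(12r)^k\|X\|$.

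*Proof.* For $x\in[-1,1]$, substitute $a_j\mapsto xa_j+\sqrt{1-x^2}\,a'_j$, where the $a'_j$ are new modes, and project the new modes onto their vacuum. This map does not increase norms, and it sends $X$ to $\sum x^{p+q}X_{p,q}$.

By Bernstein's ellipse estimate, a degree-$k$ polynomial bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit circle. The same bound therefore holds for its coefficients. This isolates a given value of $p+q$. Fourier averaging over conjugation by $e^{isN}$ then isolates $p-q$ at no further cost. Finally, there are at most $(k+1)^2\le4^k$ components. ∎

**Lemma S4 (Alignment).** Let $|\psi\rangle$ be $(\tau,D)$-layered with $\tau<1/10$. Using $\mathrm{poly}(n,1/\tau)\log(1/\delta)$ copies and time, one finds, with probability at least $1-\delta$, a Gaussian $\hat G$ such that $\hat G^\dagger|\psi\rangle$ is an aligned $(5\tau,D+1)$-layered state up to a phase.

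*Proof.* Gaussian conjugates of layers are layers, so $|\psi\rangle=UG|0^n\rangle$ with $U$ as above and $G$ Gaussian. For $X$ of degree 2, telescoping and Lemma S1 give $\|U^\dagger XU-X\|\le4\tau\|X\|$. Apply this to products of two orthonormal real combinations of Majoranas. It follows that the correlation matrix of $|\psi\rangle$ is within $4\tau$, in operator norm, of the correlation matrix $C_0$ of $G|0^n\rangle$.

Estimate the former to error $\tau$ by an antisymmetric matrix, and replace all normal eigenvalues of the estimate by 1. The result $C_1$ is the correlation matrix of $\hat G|0^n\rangle$ for an efficiently computable $\hat G$, and $\|C_1-C_0\|\le10\tau$.

Both matrices are orthogonal and square to $-I$. Let $h$ be the principal logarithm of $-C_0C_1$. It is real and antisymmetric, with $\|h\|\le5\pi\tau$. Conjugation by $C_1$ inverts $e^h$, so $C_1h=-hC_1$. Hence
$$e^{h/2}C_1e^{-h/2}=e^hC_1=C_0.$$
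The rotation $e^{h/2}$ is implemented by a quadratic layer $W_0$ of angle $\|h\|/4\le4\tau$. Thus $G|0^n\rangle\propto W_0\hat G|0^n\rangle$, and $\hat G^\dagger|\psi\rangle\propto(\hat G^\dagger UW_0\hat G)|0^n\rangle$. ∎

## II. Structure of layered states

In this section $|\psi\rangle=U|0^n\rangle$. Let $Q$, $Q'$ and $\Pi$ keep, respectively, the normal-ordered components in $\mathcal A_-$, those with $p>q$, and those with $q=0$. Note that $\Pi(Y)|0^n\rangle=Y|0^n\rangle$, and that $\Pi(Y)=0$ if this vector vanishes.

### Proof of Theorem 2

Define $\Phi=\alpha\,\Pi\,\beta\,Q$. For every $X$,
$$\Phi(X)|\psi\rangle=U\,\beta(QX)|0^n\rangle=(QX)|\psi\rangle.\tag{S2}$$

We claim that
$$\|\Phi(X)\|_{(\rho^2)}\le\tfrac1{16}\|X\|_{(1)}.\tag{S3}$$
It suffices to treat one component $X=X_{p,q}\in\mathcal A_-$, whose degree $k$ is at most $2q$. The operator $\beta_l(X)$ is a combination of products of $X$ with $l$ layer generators, and each generator creates at most four particles. Thus $\Pi\beta_l(X)=0$ unless $4l\ge q$. Every surviving term has $l\ge1$ and $k\le8l$.

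Put $s=l+l'$. Every operator encountered in forming $\alpha_{l'}\Pi\beta_l(X)$ then has degree at most $10s$. Apply Lemma S2 to $\beta_l$ and $\alpha_{l'}$, and Lemma S3 to $\Pi$ and to the final change of norm:
$$\|\alpha_{l'}\Pi\beta_l(X)\|_{(\rho^2)}\le(2\cdot12\cdot2\cdot12\rho^2)^{10s}(8\tau)^s\|X\|\le20^{-s}\|X\|.$$
There are at most $s$ pairs $(l,l')$ for each $s$, and $\sum_{s\ge1}s\,20^{-s}<1/16$. This proves (S3).

Now set
$$\mathcal R=(1-Q)\sum_{j\ge1}\Phi^j.$$
Its range lies in $\mathcal A_+$, and (S3) gives the norm bound. By (S2),
$$\Phi^j(X)|\psi\rangle=\big((1-Q)\Phi^j(X)\big)|\psi\rangle+\Phi^{j+1}(X)|\psi\rangle.$$
For $X\in\mathcal A_-$, start from $X|\psi\rangle=\Phi(X)|\psi\rangle$ and iterate. The remainder tends to zero by (S3). ∎

### Proof of Theorem 3

Let $S_z$ multiply $X_{p,q}$ by $z^{|p-q|}$. For $|z|\le\rho$ we have $\|S_zX\|_{(r)}\le\|X\|_{(\rho r)}$. Counting particles gives
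$$Xz^N=z^NS_z(X)\quad(X\in\mathcal A_-),\qquad z^NY=S_z(Y)z^N\quad(Y\in\mathcal A_+).$$
Hence $\mathcal R_z=S_z\mathcal RS_z$ satisfies, for $X\in\mathcal A_-$,
$$Xz^N|\psi\rangle=\mathcal R_z(X)z^N|\psi\rangle,\qquad\|\mathcal R_zX\|_{(\rho)}\le\tfrac1{15}\|X\|_{(\rho)}.$$
For $Y$ in the range of $Q'$, put $\mathcal R'_z(Y)=\mathcal R_{\bar z}(Y^\dagger)^\dagger$. This linear map obeys the same norm bound, and $\langle\psi|z^NY=\langle\psi|z^N\mathcal R'_z(Y)$.

The map $\mathcal T_z=\mathcal R_zQ+\mathcal R'_zQ'$ is polynomial in $z$ and has norm at most $1/15$ with respect to $\|\cdot\|_{(\rho)}$. Given $X$, let $Y=(1-\mathcal T_z)^{-1}X$, and define
$$\omega_z(X)I=Y_{0,0},\qquad A=(1-\mathcal R_z)QY,\qquad B=(1-\mathcal R'_z)Q'Y.$$
Then
$$X=\omega_z(X)I+A+B,\qquad Az^N|\psi\rangle=0,\qquad\langle\psi|z^NB=0.\tag{S4}$$
Since $\|Y\|_{(\rho)}\le\frac{15}{14}\|X\|_{(\rho)}$, both $|\omega_z(X)|$ and $\|A\|_{(\rho)}+\|B\|_{(\rho)}$ are at most $2\|X\|_{(\rho)}$.

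*Item 1.* The function $\omega_z(X)$ is holomorphic. By (S4), it equals $\langle X\rangle_z$ for $0<z\le1$.

*Item 2.* Let $|\psi^{(j)}\rangle$ be the nonzero component of $|\psi\rangle$ with the smallest particle number $j$. Operators in $\mathcal A_+$ never lower the particle number, so $a_i|\psi\rangle=\mathcal R(a_i)|\psi\rangle$ forces $a_i|\psi^{(j)}\rangle=0$ for all $i$. Hence $j=0$. Thus $|\phi_z\rangle$ tends to the vacuum as $z\to0$, and $\omega_0(N)=0$. Since $\|N\|_{(\rho)}=\rho^2n$, the Schwarz lemma gives the bound.

*Item 3.* Apply (S4) to $N$ and put $E=(A+B^\dagger)/2$. Taking Hermitian parts gives $N-\langle N\rangle_z=E+E^\dagger$, and $E|\phi_z\rangle=0$. The Hermitian operator $K_0=i(E-E^\dagger)$ therefore satisfies
$$iK_0|\phi_z\rangle=(N-\langle N\rangle_z)|\phi_z\rangle,\qquad\|K_0\|_{(\rho)}\le2\rho^2n.$$
Dropping the components with $p+q>k$ preserves Hermiticity and changes $K_0$ by at most $2n\rho^{1-k}$ in norm. Since $|\phi_z\rangle$ has definite parity, taking the even part increases neither the residual nor the norm. ∎

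## III. Tomography with any number of layers

We prove Theorem 4(a). Increasing $\tau$ enlarges the class of states, so we may assume $\tau\ge\tau_0\varepsilon/n$. This changes $\Lambda$ by at most a factor of 2.

Apply Lemma S4, and write $|\psi\rangle$ for the aligned state. Put $\rho=(c_0/(5\tau))^{1/20}$. For small enough $\tau_0$ we have $3\le\rho\le\mathrm{poly}(n/\varepsilon)$ and $\log\rho=\Theta(\log(1/\tau))$, and Theorem 3 applies.

### Estimating moments along the path

**Lemma S5.** Given $k\ge1$ and $\nu\in(0,1/2)$, there is $m=O(k+\log(1/\nu)/\log\rho)$ with the following property. Using $n^{O(m)}\nu^{-2}\log(1/\delta)$ copies, and time polynomial in $n^m/\nu$ and linear in $\log(1/\delta)$, one finds polynomials that approximate $\langle\gamma_S\rangle_z$ to error $\nu$ for all $|S|\le2k$ and $z\in(0,1]$, with probability at least $1-\delta$.

*Proof.* By Theorem 3 and Lemma S3, $|\omega_z(\gamma_S)|\le2(12\rho)^{2k}$ on $|z-1|\le\rho-1$. Its Taylor polynomial of order $m$ at $z=1$ therefore has error at most $2(12\rho)^{2k}(\rho-1)^{-m}$ on $[0,1]$. Choose $m\ge k$ to make this at most $\nu/2$.

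Near $z=1$ we have $\omega_z(\gamma_S)=Z_S/Z_\emptyset$, where
$$Z_S=\langle\psi|z^N\gamma_Sz^N|\psi\rangle,\qquad z^N=\prod_i\big(1+(z-1)a_i^\dagger a_i\big).$$
The coefficient of $(z-1)^j$ in $Z_S$ is a sum of $\binom{2n}{j}$ expectation values. Each is of an operator of degree at most $2k+2j$ whose Majorana coefficients have $\ell_1$ norm at most 1.

Estimate all moments of $|\psi\rangle$ of degree at most $2k+2m$ to error $\nu'$, by Pauli measurements. In the variable $w=8n(z-1)$, the $j$-th coefficient of $Z_S$ is at most $4^{-j}$ in modulus, and its estimate has error at most $4^{-j}\nu'$.

Power series modulo $w^{m+1}$ form a Banach algebra under the $\ell_1$ norm. In this algebra $\|Z_\emptyset-1\|\le1/3$ and $\|Z_S\|\le4/3$, so the estimated quotient has error $O(\nu')$. Its evaluation at $|w|\le8n$ has error $O((8n)^m\nu')$. Take $\nu'$ to be a small multiple of $\nu(8n)^{-m}$. Hoeffding's inequality and a union bound finish the proof. ∎

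### Joining the pieces

Set
$$z_*=\frac{\varepsilon^2}{32\rho n},\qquad u_*=\log(1/z_*),\qquad\eta=\frac{\varepsilon}{16u_*}.$$
Let $k\ge2$ be the smallest integer with $2n\rho^{1-k}\le\eta$, so that $k=O(\Lambda)$. In this subsection, "poly" means polynomial in $n^k/\varepsilon$.

Write $|\phi(u)\rangle=|\phi_{e^{-u}}\rangle$. Then
$$\tfrac{d}{du}|\phi(u)\rangle=-(N-\langle N\rangle)|\phi(u)\rangle,$$
and the second derivative has norm $O(n^2)$. Since $N\ge I-|0^n\rangle\langle0^n|$, item 2 of Theorem 3 places $|\phi(u_*)\rangle$ within trace distance $\varepsilon/4$ of the vacuum.

For a real vector $x$, let $K(x)=\sum_Sx_SP_S$, where $P_S$ runs over the even Hermitian monomials of degree at most $k$. Consider the convex quadratic function
$$f_u(x)=\|(N-\langle N\rangle-iK(x))|\phi(u)\rangle\|^2$$
on the ball $\|x\|_2\le2\rho^2n$. Since $\|x\|_2\le\|K(x)\|$, item 3 shows that its minimum is at most $\eta^2$.

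The coefficients of $f_u$ are determined by moments of degree at most $2k$. Lemma S5 with $\nu=1/\mathrm{poly}$ therefore gives a quadratic approximation with uniform error $\eta^2$. We can take it to be convex by projecting its Hessian onto the positive semidefinite cone. Minimizing it to accuracy $\eta^2$ gives $\hat x(u)$ with $f_u(\hat x(u))\le4\eta^2$.

For a step size $h$ dividing $u_*$, let $T_u=\prod_Se^{-ih\hat x_S(u)P_S}$. Taylor's theorem gives
$$\big\|T_u|\phi(u)\rangle-|\phi(u+h)\rangle\big\|\le2\eta h+h^2\,\mathrm{poly}.$$
Let $\hat T=T_{u_*-h}\cdots T_hT_0$. The steps are unitary, so their errors add. For a suitable $h=1/\mathrm{poly}$,
$$\big\|\hat T|\psi\rangle-|\phi(u_*)\rangle\big\|\le2\eta u_*+h\,\mathrm{poly}\le\varepsilon/4.$$
Hence $\hat G\hat T^\dagger|0^n\rangle$ is within trace distance $\varepsilon/2$ of the original target.

Each factor of $\hat T$ is a Pauli rotation and costs $O(n)$ gates, which gives the stated circuit size. Finally, $\log(1/\nu)=O(\Lambda\log n+\log(1/\varepsilon))$, so $m=O(\Lambda^2)$. Assigning failure probability $\delta/2$ to each of Lemmas S4 and S5 completes the proof. ∎

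## IV. Tomography in polynomial time

We prove Theorem 4(b). Apply Lemma S4 with the bound $\tau_0$ and rename the parameters, so that $|\psi\rangle=U|0^n\rangle$ has $D$ layers and total angle at most $\tau=5\tau_0$. Let $a$ be the column $(a_j)$. The Jacobian $\nabla F$ has rows indexed by $j$ and columns indexed by $\mu$.

### Certified norms

For an operator matrix $M$, let $\mathsf c_L(M)$ be the least $c\ge0$ such that
$$M=cA^\dagger B,\qquad A^\dagger A=I,\qquad B^\dagger B=I,$$
for some matrices $A,B$ of degree at most $L$. It is infinite if no such $c$ exists. Equivalently, $\mathsf c_L(M)\le c$ means that
$$\begin{pmatrix}cI&M\\M^\dagger&cI\end{pmatrix}=P^\dagger P$$
for some $P$ of degree at most $L$. This is a linear condition on a positive semidefinite Gram matrix indexed by columns and monomials. The trace of that Gram matrix is fixed by $c$.

The following properties are immediate from these two descriptions.

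- The function $\mathsf c_L$ is a norm where it is finite, and it is nonincreasing in $L$. It is at least $\|\cdot\|$, with equality for $L\ge2n$.
- For a scalar matrix $T$, we have $\mathsf c_L(MT)\le\|T\|\,\mathsf c_L(M)$.
- For a diagonal matrix $T$ of quadratic monomials, we have $\mathsf c_{L+2}(MT)\le\mathsf c_L(M)$.
- Gaussian conjugation preserves $\mathsf c_L$, and $\mathsf c_{3L}(WMW^\dagger)\le\mathsf c_L(M)$ for every layer $W$.

If $M$ has degree at most $k$, the last property, Lemma S1 and (S1) give
$$\mathsf c_{3L}([V,M])\le2k\theta\,\mathsf c_L(M).\tag{S5}$$
For quadratic $V$, the level $3L$ can be replaced by $L$.

**Lemma S6 (Jacobians under one layer).** There is a universal $C\ge1$ such that, for every layer $W=e^{-iV}$ of angle $\theta$, every odd column $F$ of degree at most $k$, and every $L\ge1$,
$$\mathsf c_{15L}(\nabla[V,F])\le Ck\theta\,\mathsf c_L(\nabla F),\qquad\mathsf c_{15L}\big(\nabla(WFW^\dagger)\big)\le Ck\,\mathsf c_L(\nabla F).$$

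*Proof.* A Gaussian change of frame conjugates $\nabla F$ and multiplies it on the right by an orthogonal matrix. We may therefore take $V=\sum_x\theta_xP_x$. Let $M=\nabla F$. Put $\chi_\mu=P_x\gamma_\mu$ if $\mu$ lies in block $x$, and $\chi_\mu=0$ if it lies in no block. We first show that the matrix $M'$ with columns $\{\chi_\mu,F\}$ satisfies
$$\mathsf c_{L+4}(M')=O(k)\,\mathsf c_L(M).\tag{S6}$$

Columns from quadratic blocks are permuted columns of $M$, up to phases. Split the columns from quartic blocks into four classes, each with one index per block. Within a class, $\chi_\mu$ is a phase times $\gamma^x_1\gamma^x_2\gamma^x_3$, the product of the other three Majoranas in its block.

Put $M^x_i=\{\gamma^x_i,F\}$ and $w_x=\gamma^x_1\gamma^x_2$. Expanding the anticommutator, and using that $M^x_2$ commutes with $\gamma^x_2$, gives
$$\{\gamma^x_1\gamma^x_2\gamma^x_3,F\}=w_xM^x_3-w_xM^x_2\,\gamma^x_2\gamma^x_3+M^x_1\,\gamma^x_2\gamma^x_3.$$
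The listed properties control column-dependent factors on the right. For the factors on the left, write $w_xM^x_i=M^x_iw_x+[w_x,M^x_i]$. These commutators are columns of the block row $([w_x,M])_x$, so it remains to bound that row.

For signs $y=(y_x)$, apply the quadratic case of (S5) to write
$$\Big[\sum_xy_xw_x,\,M\Big]=cA_y^\dagger B_y,\qquad c=2k\,\mathsf c_L(M),$$
with isometries $A_y,B_y$ of degree at most $L$. Let $p$ be the reciprocal of the number of sign choices. Stack the matrices $\sqrt p\,A_y$ into $\mathbf A$, and let $\mathbf B$ have $(y,x)$ block $\sqrt p\,y_xB_y$. Since $\mathbb E[y_xy_{x'}]=\delta_{xx'}$, both are isometries, and $c\,\mathbf A^\dagger\mathbf B=([w_x,M])_x$. This proves (S6).

The lemma now follows from (S5), (S6), the inequality $3(L+4)\le15L$, and the identities
$$\{\gamma_\mu,[V,F]\}=[V,\{\gamma_\mu,F\}]-2\theta_x\{\chi_\mu,F\},$$
$$\{\gamma_\mu,WFW^\dagger\}=W\big(\cos2\theta_x\,\{\gamma_\mu,F\}+i\sin2\theta_x\,\{\chi_\mu,F\}\big)W^\dagger,$$
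where $\theta_x=0$ for indices outside all blocks. ∎

The calculation of Lemma S2, with Lemma S6 in place of Lemma S1, gives
$$\mathsf c_{15^lL}(\nabla\alpha_lF),\ \ \mathsf c_{15^lL}(\nabla\beta_lF)\ \le\ 2^k(4C\tau)^l\,\mathsf c_L(\nabla F).\tag{S7}$$
Taking $L=2n$ gives the same bounds in operator norm. Put $g=12C\tau$. Since $\mathsf c_1(\nabla a)=\sqrt2$, the right side of (S7) is at most $g^l$ when $F=a$ and $l\ge1$.

### The semidefinite program

Given an integer $l_0$, put $L=15^{l_0}$. Call a column $J$ *feasible* if
$$J=a+\sum_{l=1}^{l_0}r_l,\qquad r_l\text{ odd},\quad\deg r_l\le2l+1,\quad\mathsf c_L(\nabla r_l)\le g^l.$$

**Lemma S7 (The true annihilators are feasible).** There is $l_0$, depending only on $D$, for which $UaU^\dagger$ is feasible.

*Proof.* Multiply all angles by a real parameter $\lambda$, and let
$$b(\lambda)=U(\lambda)aU(\lambda)^\dagger=\sum_l\lambda^l\alpha_l(a).$$
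By Lemma S1, $b(\lambda)$ has degree at most $3^D$ and frequencies of modulus at most $2\cdot3^D\tau$. By Lemma S6, $\mathsf c_{15^D}(\nabla b(\lambda))\le C_D$ for all real $\lambda$, where $C_D$ depends only on $D$. Applying (S1) $l$ times gives
$$\mathsf c_{15^D}(\nabla\alpha_la)\le C_D(2\cdot3^D\tau)^l/l!.$$
Choose $l_0\ge3^D$ so that this is at most $\tau^l$ for all $l\ge l_0$.

For $l<l_0$, take $r_l=\alpha_l(a)$, which satisfies the constraints by (S7). Take $r_{l_0}=\sum_{l\ge l_0}\alpha_l(a)$. It has degree at most $3^D$, and $\mathsf c_L(\nabla r_{l_0})\le2\tau^{l_0}\le g^{l_0}$. ∎

**Lemma S8 (Feasible annihilators cool).** Suppose $\tau_0$ is a small enough universal constant. Let $J$ be feasible, with $\sum_j\|J_j|\psi\rangle\|^2\le\zeta^2\le1$. Let $\mathcal L$ be the Lindbladian with jump operators $J_j$ and no Hamiltonian term. Then $\tilde N=UNU^\dagger$ satisfies
$$\mathcal L^\dagger(\tilde N)\le-\tfrac12\tilde N+\mathrm{poly}(n)\,\zeta,$$
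where the polynomial depends only on $D$.

*Proof.* Write $\beta(J)=a+F$, with $F=\sum_{s\ge1}F^{(s)}$ and
$$F^{(s)}=\beta_s(a)+\sum_{l=1}^{\min(s,l_0)}\beta_{s-l}(r_l).$$
The column $F^{(s)}$ has degree at most $2s+1$. By (S7),
$$\|\nabla F^{(s)}\|\le g^s\Big(1+\sum_{l=1}^s2^{2l+1}\Big)\le(12g)^s.$$

An odd normal-ordered monomial $X$ with $q$ annihilators satisfies $\sum_i\{X,a_i^\dagger\}a_i=qX$. Hence $F_{p,q}=Y^{pq}a$ for $q\ge1$, where $qY^{pq}$ is the $(p,q-1)$ component of the matrix $(\{F_j,a_i^\dagger\})_{j,i}$. That matrix is $\nabla F$ times a scalar contraction. Put $Y=\sum Y^{pq}$ and $Y'=\sum(p-q)Y^{pq}$. Applying Lemma S3 separately for each $s$ gives
$$\|Y\|,\ \|Y'\|\le\sum_{s\ge1}(2s+2)^3\,9^s(12g)^s\le\tfrac1{10}$$
once $\tau_0$ is small enough. This condition does not involve $D$.

The remaining part of $F$ is $e=\Pi F$. It has degree at most $3^D(2l_0+1)$ and satisfies $e_j|0^n\rangle=U^\dagger J_j|\psi\rangle$. It consists of creation operators, so its coefficient vector has Euclidean norm at most $\zeta$. Thus $\|e\|$ and $\|[N,e]\|$ are at most $\mathrm{poly}(n)\zeta$.

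We have shown that
$$\beta(J)=(I+Y)a+e,\qquad[N,\beta(J)]=(-I+Y')a+[N,e].$$
The operator $U^\dagger\mathcal L^\dagger(\tilde N)U$ is the Hermitian part of $\beta(J)^\dagger[N,\beta(J)]$. Since $a^\dagger a=N$, it is at most
$$-\big(1-\tfrac2{10}-\tfrac1{100}\big)N+\mathrm{poly}(n)\zeta.\qquad∎$$

### Joining the pieces

For fixed $D$, the feasible set is described by a semidefinite program of polynomial size. The Gram matrices have bounded trace. The coefficients of $r_l$ are also bounded, because each appears in $\nabla r_l$. Taking $r_l=0$ and Gram matrices proportional to the identity gives an explicit point that is strictly feasible by an inverse-polynomial margin. Convex minimization over this set therefore takes polynomial time.

The objective $\sum_j\|J_j|\psi\rangle\|^2$ is a convex quadratic function determined by moments of degree at most $4l_0+2$. Its minimum is zero by Lemma S7, because $Ua_jU^\dagger|\psi\rangle=0$. Estimate the moments to error $\zeta^2/\mathrm{poly}(n)$, make the estimated objective convex as in Section III, and minimize it. This gives a feasible $J$ with true objective at most $\zeta^2$, using $\mathrm{poly}(n,1/\zeta)\log(1/\delta)$ copies and time.

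Let $\sigma=e^{T\mathcal L}(|0^n\rangle\langle0^n|)$. Since $\tilde N\ge I-|\psi\rangle\langle\psi|$, Lemma S8 gives
$$1-\langle\psi|\sigma|\psi\rangle\le\mathrm{Tr}(\tilde N\sigma)\le ne^{-T/2}+\mathrm{poly}(n)\zeta.$$
Choose $T=O(\log(n/\varepsilon))$ and $\zeta=\varepsilon^2/\mathrm{poly}(n)$ to make the right side at most $\varepsilon^2/4$. Then $\sigma$ is within trace distance $\varepsilon/2$ of $|\psi\rangle$.

Finally, we use the theorem of Cleve and Wang [19]. For jump operators given as linear combinations of Pauli strings, it implements $e^{T\mathcal L}$ to diamond-norm error $\varepsilon/2$, using ancillas. The cost is polynomial in $n$, $T$, $1/\varepsilon$, and the number and total weight of the strings. Appending $\hat G$ gives the required circuit. ∎

## V. Time complexity lower bound

*Proof of Theorem 5.* We may assume $c<1$. Suppose a learner runs in quasi-polynomial time $T(n)\ge n$. Choose $k=\mathrm{polylog}(n)$ with $k^c=\omega(\log T(n))$.

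For a pseudorandom function $f$, consider the state $2^{-k/2}\sum_x(-1)^{f(x)}|x\rangle$. Computing and uncomputing $f$ prepares it in depth $O(\log k)$, using one-qubit gates, CNOTs and $\mathrm{poly}(k)$ clean ancillas.

Apply the Kitaev encoding as in [1], which assigns four Majoranas to each qubit, and pad with vacuum modes. The encoded zero state and all one-qubit gates are Gaussian. Each CNOT becomes a Gaussian gate times one quartic rotation of angle $\pi/4$, and parallel gates have disjoint supports. The encoded state is therefore layered with angle $O(\log\log n)$, which is at most $\tau(n)$ for large $n$.

Now encode copies of an unknown $k$-qubit state, run the learner, execute its output circuit, and swap-test the result against a fresh encoded copy. For pseudorandom $f$, the expected fidelity is at least $\frac23\cdot\frac78$. For a Haar-random state, it is at most $(T+1)/(T+2^k)=o(1)$ by the optimal state-estimation bound [21]. For uniformly random $f$, the average of $T+1$ copies is within trace distance $O(T^2/2^k)$ of the Haar average [20].

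The test thus distinguishes pseudorandom from random $f$ with constant advantage in time $\mathrm{poly}(T)\le2^{k^c}$, contradicting the assumption. ∎

## VI. Continuous-time dynamics

*Proof of Corollary 6.* Let $v(s)=\max_\mu\sum_{S\ni\mu}|v_S(s)|$. At a given time, cut each interaction term into pieces of weight $h$, discarding a remainder smaller than $h$. Each Majorana belongs to at most $v(s)/h$ pieces. Greedy colouring therefore partitions the pieces into at most $4v(s)/h$ classes with disjoint supports. In a Trotter step of length $\Delta$, each class gives a layer of angle $h\Delta$, and the free evolution gives a Gaussian unitary.

As $h,\Delta\to0$, these layered states converge to the evolved state. Their total angle is at most $4\int v+o(1)$, which is eventually below $\tau$. In the Hubbard case, $U_xn_{x\uparrow}n_{x\downarrow}$ equals $U_x/4$ times one Hermitian quartic monomial, plus terms of lower degree. These monomials are already disjoint, so no colouring is needed.

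Run Algorithm 1 with parameters $\varepsilon/2$ and $\delta/2$. It uses a finite number of copies that does not depend on the number of layers. Its output distribution is therefore continuous in the input state, and the guarantee passes to the limit. ∎
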